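# On Positivity without Densities: A Graphical Height Governs the Stability of C-factors in Lipschitz Models on Bit Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Identification formulas divide by probabilities, and positivity licenses the divisions. When a variable is a long sequence, there may be no density to divide by, and only coarse events have probabilities bounded below. We study models whose variables are infinite bit strings, whose mechanisms are Lipschitz, and in which every $m$-bit prefix has conditional probability at least $\gamma^m$. Every graphically identifiable effect remains identified in these models.

To each identifiable c-factor we assign a *height* $h$, defined from the causal graph and a topological order. We prove that an error $\eta$ in the observational distribution causes a worst-case error of $(\log\cdots\log(1/\eta))^{-\Theta(1)}$ in the c-factor, with exactly $h$ logarithms. The required sample size therefore lies between towers of $h$ and $h+1$ exponentials. The lower bounds need a sufficiently large Lipschitz constant and a sufficiently small $\gamma$. The Napkin graph has height two, and a graph with $2k$ vertices can have height $k$. For effects composed of several c-factors, we prove an upper bound only.

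## 1. Introduction

The complete algorithms for causal effect identification (Tian & Pearl, 2003; Huang & Valtorta, 2006; Shpitser & Pearl, 2006) split a query into c-factors and obtain each one by marginalizing and dividing. They presume $P(\mathbf V)>0$. Hwang et al. (2024) traced how weaker positivity conditions pass through these steps for discrete variables. They observed that different derivations of one effect need different conditions. They left continuous variables open and named fractions as a particular difficulty.

The difficulty is greatest in infinite dimensions. There, bounded propensity ratios are very restrictive (Ghosh & Cruz Cortés, 2019; D'Amour et al., 2021), and conditional distributions are often mutually singular. One can still assume that every coarse description of a variable has some chance of occurring. A division must then be approximated by conditioning on a rare event, and a later division may magnify the error. We ask how much magnification a given graph forces on *every* method.

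Earlier work addresses neighboring questions. Gill & Robins (2001) justified the g-formula through continuity and support conditions, and Chen (2026) gives a measure-theoretic treatment of the ID algorithm. Schulman & Srivastava (2016) showed that identification with finite variables can be badly conditioned. Without regularity, effects need not be continuous in Wasserstein distance (Cheridito & Eckstein, 2023), while Tan et al. (2024) obtain consistency for Lipschitz models. Logarithmic rates caused by small-ball probabilities are known in functional regression (Mas, 2012). These works do not say how the cost depends on the graph. We determine this dependence for every c-factor.

### 1.1. Motivating examples

**Positivity without a formula** The Napkin graph (Pearl & Mackenzie, 2018) has edges $W\to R\to X\to Y$, $W\leftrightarrow X$ and $W\leftrightarrow Y$. Its formula is
$$P_x(y)=\frac{\sum_w P(y,x\mid r,w)P(w)}{\sum_w P(x\mid r,w)P(w)}.$$
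Let $W$ be a uniform bit string, and let $R$ copy each bit with error probability $1/4$. Every bit of $R$ has good overlap. Yet $P(W,R)$ is singular to the product of its marginals, so the formula uses conditional distributions on a null set.

**Nested fractions need not be costly** Take vertices $Y,R_1,\dots,R_k,W_2,\dots,W_k$. For $j\ge2$, add $W_j\to R_j$ and $R_{j-1}\leftrightarrow W_j\leftrightarrow Y$. Complete the graph in one of two ways.

- The *ladder* adds $R_k\to\cdots\to R_1\to Y$. For $k=2$ it is the Napkin.
- The *fan* adds $R_j\to Y$ for every $j$.

In both graphs, the IDENTIFY algorithm computes $Q[Y]$ by $k$ nested decompositions. In our setting, the ladder needs a tower of at least $k$ exponentials in samples, whereas two exponentials suffice for the fan.

### 1.2. Contributions

All results but the last concern Lipschitz models on bit strings under prefix positivity (Def. 2.1). (i) We show that this positivity survives every step of Q-decomposition. (ii) Our main result, Thm. 4.1, shows that a graphical height is the exact number of logarithms in the worst-case stability of a c-factor, once the constants of the model class are permissive enough. (iii) We deduce tower-type bounds on sample size and an upper bound for all identifiable effects. (iv) We show that continuous mechanisms with almost surely full conditional supports do not suffice for identification.

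### 1.3. Organization

Sec. 3 treats identification, and Sec. 4 states the main theorem. Secs. 5 and 6 develop its upper and lower bounds. Sec. 7 discusses the assumptions. Proofs are in Appendix A.

## 2. Preliminaries

Let $\mathcal G$ be an acyclic graph with directed and bidirected edges over $n$ variables $\mathbf V$. Fix a topological order $\prec$, and let $Pre(V)$ denote the predecessors of $V$. A c-component is a connected component of the bidirected part.

We write $\log_h$ and $\exp_h$ for $h$-fold iterates. Positive constants $c,C$ depend only on the graph and on the parameters $L,\gamma$ below. They may change from line to line.

**State spaces** Every variable takes values in $\{0,1\}^{\mathbb N}$, and $v[m]$ denotes the first $m$ digits of $v$. Put $d(v,v')=1/k$ if the first disagreement is at position $k$. Tuples carry the maximum metric. Let $\mathcal W$ be the 1-Wasserstein distance and TV the total variation distance. Then $\mathcal W\le\mathrm{TV}$, and the $m$-digit truncations of two laws are within $m\mathcal W$ in TV.

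**Causal framework** A model has one independent latent variable, with an arbitrary standard Borel domain, for each bidirected edge. Each $V$ is drawn from a kernel $\kappa_V(\cdot\mid\mathbf{pa},\mathbf u)$ given its parents and adjacent latents.

**Definition 2.1** (Model class)**.** For $L\ge1$ and $0<\gamma\le1/2$, the class $\mathbb M(L,\gamma)$ consists of the models in which every $V$ satisfies:

(i) *Lipschitz mechanisms.* For all $\mathbf u,\mathbf{pa},\mathbf{pa}'$,
$$\mathcal W\big(\kappa_V(\cdot\mid\mathbf{pa},\mathbf u),\kappa_V(\cdot\mid\mathbf{pa}',\mathbf u)\big)\le L\,d(\mathbf{pa},\mathbf{pa}').$$

(ii) *Prefix positivity.* For all $m\ge 1$ and $t\in\{0,1\}^m$,
$$P(V[m]=t\mid Pre(V))\ge\gamma^m\quad\text{almost surely.}\qquad■$$

Condition (ii) involves only the observational distribution. It holds, for example, if each bit has propensity in $[\gamma,1-\gamma]$ given everything before it.

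**Queries** The c-factor $Q[\mathbf D]$ is the law of $\mathbf D$ when all other variables are set by intervention. We call $P_{\mathbf x}(\mathbf Y)$ a *c-factor query* if $\mathbf D=An(\mathbf Y)_{\mathcal G\setminus\mathbf X}$ induces a single c-component. Such a query is a marginal of $Q[\mathbf D]$, and every parent of $\mathbf D$ outside $\mathbf D$ lies in $\mathbf X$. Taking $\mathbf Y=\mathbf D$ and $\mathbf X=\mathbf V\setminus\mathbf D$ gives $Q[\mathbf D]$ itself.

**Stability** Taking the supremum over pairs of models in $\mathbb M(L,\gamma)$, define
$$\omega_{\mathcal W}(\eta)=\sup\big\{\mathcal W(P_{\mathbf x}(\mathbf Y),P'_{\mathbf x}(\mathbf Y)):\ \mathcal W(P,P')\le\eta\big\}.$$
Define $\omega_{\mathrm{TV}}$ likewise with the constraint $\mathrm{TV}(P,P')\le\eta$. Thus $\omega_{\mathrm{TV}}\le\omega_{\mathcal W}$.

## 3. Prefix Positivity and Q-decomposition

We remove one variable at a time, as in the fixing operation of Richardson et al. (2023).

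**Definition 3.1** (Elimination)**.** Let $\mathcal G[\mathbf D]$ be a single c-component. An *elimination* for $\mathbf D$ is a sequence $\mathbf V=\mathbf H_1\supset\cdots\supset\mathbf H_{q+1}=\mathbf D$, with $\mathbf H_{s+1}=\mathbf H_s\setminus\{V_s\}$, in which each step is of one of two types:

- a *marginalization*, where $V_s$ has no child in $\mathcal G[\mathbf H_s]$;
- a *division*, where $V_s$ is the $\prec$-last vertex of a c-component $\mathbf C_s$ of $\mathcal G[\mathbf H_s]$ disjoint from $\mathbf D$. ■

An elimination exists exactly when IDENTIFY succeeds on $Q[\mathbf D]$. Its passages to ancestral sets are runs of marginalizations, and its passages to c-components are runs of divisions in reverse order. When it fails, it finds a bidirected-connected $\mathbf T\supsetneq\mathbf D$ with $\mathbf T=An(\mathbf D)_{\mathcal G[\mathbf T]}$. No step can be the first to remove a vertex of such a set.

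Fix an elimination and intervention values $\mathbf v^*$. Let $\mathcal M_s$ be the submodel that sets $\mathbf V\setminus\mathbf H_s$ to these values, and let $P_s$ be its law on $\mathbf H_s$.

**Proposition 3.1.** *For models in $\mathbb M(L,\gamma)$, every $P_s$ is determined by $P$ and is prefix positive with the same $\gamma$.* ■

## 4. The Height of a C-factor

**Definition 4.1** (Height)**.** A division $s$ *feeds* a later division $t$ if $\mathcal G[\mathbf H_s]$ has a directed path from $V_s$ to $\mathbf C_t$. The height of an elimination is the largest number of divisions in a chain where each feeds the next. The *height* $h(\mathbf D)$ is the least height of an elimination for $\mathbf D$. It is infinite if there is no elimination. ■

The height depends only on $\mathcal G$, $\prec$ and $\mathbf D$. Height zero means that $\mathbf D$ is ancestral, so $Q[\mathbf D]=P(\mathbf D)$.

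**Theorem 4.1.** *Let $P_{\mathbf x}(\mathbf Y)$ be a c-factor query with $1\le h=h(\mathbf D)<\infty$. In $\mathbb M(L,\gamma)$, for all sufficiently small $\eta>0$,*
$$c\Big(\log_h\frac1\eta\Big)^{-n}\ \le\ \omega_{\mathrm{TV}}(\eta)\ \le\ \omega_{\mathcal W}(\eta)\ \le\ C\Big(\log_h\frac1\eta\Big)^{-1/(n+1)}.$$
*The upper bound holds for all $L$ and $\gamma$. The lower bound holds for $L\ge L_0(\mathcal G)$ and $\gamma\le\gamma_0(\mathcal G)$.* ■

The lower bound concerns pairs of models, so it constrains every formula and every estimator. No method needs fewer logarithms than the best elimination.

**Example 4.1** (Ladder and fan)**.** In both graphs, the only elimination for $\{Y\}$ removes $R_k,W_k,R_{k-1},\dots,W_2,R_1$ in that order. In the ladder each division feeds the next, so $h=k$. In the fan no division feeds another, so $h=1$. ■

Let $N(\varepsilon)$ be the least i.i.d. sample size at which some estimator has $\mathcal W$-error at most $\varepsilon$, with probability at least $3/4$, throughout $\mathbb M(L,\gamma)$.

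**Corollary 4.1.** *Under the respective assumptions of Thm. 4.1, for small $\varepsilon$,*
$$\exp_h\big(c\,\varepsilon^{-1/n}\big)\le N(\varepsilon)\le\exp_{h+1}\big(C\varepsilon^{-(n+1)}\big).\qquad■$$

In particular, no tower of fixed height bounds the sample size over all identifiable queries.

**Corollary 4.2.** *For any query, suppose that every c-component of $\mathcal G[An(\mathbf Y)_{\mathcal G\setminus\mathbf X}]$ has height at most $h<\infty$. Then $P_{\mathbf x}(\mathbf Y)$ is identified in $\mathbb M(L,\gamma)$, and $\omega_{\mathcal W}(\eta)\le C/\log_{h+1}(1/\eta)$ for small $\eta$.* ■

## 5. Propagating Errors through an Elimination

A single error bound would charge one exponential for every division. We instead track errors of several sizes, together with the variables that each leaves untouched.

Fix an elimination of height $h$. For a division $s$, let $j_s$ be the number of divisions in the longest feeding chain that starts at $s$.

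**Ranks** The *rank* of $V\in\mathbf H_s$ at stage $s$ is the largest $j_t$ over divisions $t\ge s$ with $V\in An(\mathbf C_t)_{\mathcal G[\mathbf H_s]}$. It is zero if there is no such division. Ranks do not increase along directed edges or from one stage to the next.

At a division $s$, all of $\mathbf C_s$ has rank at least $j_s$. The vertex $V_s$ has rank exactly $j_s$, and its children have smaller rank. Indeed, these children cannot reach $\mathbf C_s$, and if they reach $\mathbf C_t$ then $s$ feeds $t$.

**Resolutions** Given an integer $r_0\ge2$, put $b_0=1$ and
$$m_{i+1}=r_i^{\,n+1},\qquad b_{i+1}=\lceil7\gamma^{-m_{i+1}}\rceil,\qquad r_{i+1}=r_0\,b_{i+1}^{\,n}.\tag{1}$$
If the $k$-th variable in $\prec$ has rank $i$ at stage $s$, we keep its first $r_i^{\,n+1-k}$ digits. Call this truncation $\tau_s$. A parent of a rank-$i$ variable keeps at least $r_i$ times as many digits as that variable. Resolutions never increase with $s$, so there is a natural projection $\pi$ from stage $s$ to stage $s+1$.

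**Definition 5.1** (Moves)**.** Two laws on stage-$s$ truncations form a *move* of level $i\in\{0,\dots,h\}$ and size $\theta$ if:

- they have the same marginal on the variables of rank greater than $i$;
- given each value of those variables with positive probability, they are within $\theta$ in TV.

The move costs $\theta\,b_i^{\,q+1-s}$. Let $\Delta_s(\alpha,\beta)$ be the infimum of the total cost over finite chains of moves from $\alpha$ to $\beta$. ■

**Lemma 5.1.** *Suppose two processes draw latents from the same law and then generate the stage-$s$ truncations in a common order of non-increasing rank. Suppose that their kernels for each rank-$i$ variable, given the latents and the history, are always within $2L/r_i$ in TV. Then their laws are within $2nL/r_0$ in $\Delta_s$.* ■

**Approximate division** Consider a division $s$, and put $j=j_s$, $\varphi=\gamma^{m_j}$ and $B=\{V_s[m_j]=v_s^*[m_j]\}$. Let $\mathbf a$ be the truncated value of the variables of rank at least $j$ other than $V_s$. Given a default kernel $F(\cdot\mid\mathbf a)$ on the remaining variables, define
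$$(\mathcal T_F\alpha)(\mathbf a,\cdot)=\frac{\alpha(\mathbf a,\cdot)\,1_B}{\max\{\alpha(B\mid\mathbf a),\varphi\}}+\alpha(\mathbf a)\Big(1-\frac{\alpha(B\mid\mathbf a)}{\varphi}\Big)_+F(\cdot\mid\mathbf a).\tag{2}$$
This operator preserves the law of $\mathbf a$. If $\alpha(B\mid\mathbf a)\ge\varphi$ everywhere, it conditions on $B$ and does not depend on $F$.

**Lemma 5.2.** *At every step, $\Delta_{s+1}(\pi\alpha,\pi\beta)\le\Delta_s(\alpha,\beta)$. At a division, also $\Delta_{s+1}(\pi\mathcal T_F\alpha,\pi\mathcal T_F\beta)\le\Delta_s(\alpha,\beta)$ for every $F$.* ■

**Theorem 5.1.** *If two models in $\mathbb M(L,\gamma)$ satisfy $\mathcal W(P,P')\le1/m_{h+1}$, then at every intervention value*
$$\mathcal W(Q[\mathbf D],Q'[\mathbf D])\le(3+8n^2L)/r_0.\qquad■$$

## 6. Models that Defeat Every Elimination

Fix a c-factor query with $1\le h=h(\mathbf D)<\infty$. Flipping a fixed set of digits is an isometry, so we may take $\mathbf x$ to be all zeros.

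We build on the parity construction for hedges (Shpitser & Pearl, 2006). Here the effect is identifiable, and positivity forces the parity checks to fail occasionally. We arrange that they can all fail together only when an extremely rare event occurs.

**Tickets** A *ticket* is a triple $(\mathbf C,V,j)$, where $\mathbf C\subseteq\mathbf V\setminus\mathbf D$ is bidirected-connected, $V\in\mathbf C$ is its owner, and $j\in\{1,\dots,h\}$ is its level. A *pattern* $\mathcal P$ is a set of tickets whose levels are below $h$.

Given $\mathcal P$ and a vertex set $\mathbf H$, let $\ell(V)$ be the largest level of a ticket $(\mathbf C,V,j)\in\mathcal P$ with $\mathbf C\subseteq\mathbf H$. Let $\ell^+(V)$ be the maximum of $\ell$ over the proper descendants of $V$ in $\mathcal G[\mathbf H]$. Empty maxima are zero.

Starting from $\mathbf H=\mathbf V$, perform elimination steps outside $\mathbf D$ for as long as possible, subject to one restriction. A division at a c-component $\mathbf C$ with last vertex $V$ is allowed only if
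$$(\mathbf C,Z,\ell^+(V)+1)\in\mathcal P\quad\text{for all }Z\in\mathbf C.$$

**Lemma 6.1.** *For every pattern, the process stops at a set $\mathbf H$ such that:*

*(i) all childless vertices of $\mathcal G[\mathbf H]$ lie in $\mathbf D$, and $\mathbf H\cap\mathbf X\neq\emptyset$;*

*(ii) each c-component $\mathbf C$ of $\mathcal G[\mathbf H]$ disjoint from $\mathbf D$, with last vertex $V$, has a ticket $e_{\mathbf C}=(\mathbf C,Z,\ell^+(V)+1)\notin\mathcal P$.* ■

**One gadget per pattern** Fix such an $\mathbf H$ for each pattern, and give its vertices three roles.

- A *sink* is a childless vertex of $\mathcal G[\mathbf H]$.
- A *guard* has $\ell(V)>\ell^+(V)$. It selects a ticket $e_V=(\mathbf C',V,\ell(V))\in\mathcal P$ with $\mathbf C'\subseteq\mathbf H$. Sinks own no tickets, so they are not guards.
- Every other vertex $V$ is a *sender*. It selects as its receiver a child $Z\in\mathbf H$ with $\max\{\ell(Z),\ell^+(Z)\}=\ell^+(V)$.

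Mark one guard. If there is no guard, mark one vertex of $\mathbf H\cap\mathbf X$. Put a fair latent bit on every bidirected edge of $\mathcal G[\mathbf H]$, and give the owner of each $e_{\mathbf C}$ a private fair *noise bit*. All these bits are independent, within and across gadgets.

Work modulo two. The *own term* $t_V$ is the sum of the edge bits at $V$, plus one if $V$ is marked, plus the noise bit if $V$ currently holds $e_{\mathbf C}$. The *parity* $z_V$ is $t_V$ plus the bits that $V$ receives from senders.

**Mechanisms** Let $g$ be the number of patterns. For this construction, take $m_1\ge\max\{g,2\}$ and $m_{j+1}=2^{m_j}$. *Block* $j$ of a variable consists of positions $m_j+1,\dots,m_j+g$, one slot per gadget. Each variable $V$ proceeds as follows.

1. It draws each of its level-$j$ tickets independently with probability $1/m_{j+1}$, and computes its parities.
2. If in some gadget it is a guard with $e_V$ drawn and $z_V=1$, it discards all its tickets and recomputes its parities. The tickets that remain are *active*.
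3. In each gadget where it is a sender, it writes $z_V$ in that gadget's slot of block $\ell^+(V)+1$, where its receiver reads it.

Thus a sender reads and writes the same position, a guard reads block $\ell(V)+1$, and a sink reads block 1. All other digits are fair coins, except for the first digits of $\mathbf D$.

**The signal** For $V\in\mathbf D$, let $\mathbf z_V\in\mathbb F_2^g$ list its parities in the gadgets where it is a sink, with zeros elsewhere. On each edge $f$ of a bidirected spanning tree of $\mathbf D$, put a fair sign $\zeta_f$ and a uniform label $\mathbf w_f\in\mathbb F_2^g$. Then $V$ draws a sign $S_V$ with mean
$$\frac1{m_1}\prod_{f\ni V}\zeta_f\cdot1\Big[\mathbf z_V=\sum_{f\ni V}\mathbf w_f\Big].\tag{3}$$

Each vertex of $\mathbf D\setminus\mathbf Y$ selects one child in $\mathbf D$. The first digit of $V$, read as a sign, is $S_V$ times the first digits of the vertices that selected $V$. Hence the first digits of $\mathbf Y$ multiply to $\prod_{V\in\mathbf D}S_V$.

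This defines $\mathcal M^+$. The model $\mathcal M^-$ negates (3) at one vertex.

**Lemma 6.2.** *The two models satisfy $\mathrm{TV}(P^+,P^-)\le C/m_{h+1}$ and $\mathcal W(P^+_{\mathbf x}(\mathbf Y),P^-_{\mathbf x}(\mathbf Y))\ge c\,m_1^{-n}$.* ■

**Lemma 6.3.** *Both models lie in $\mathbb M(L_0,\gamma_0)$, where $L_0$ and $\gamma_0$ depend only on $\mathcal G$.* ■

## 7. Discussion

### 7.1. Almost Sure Positivity Is Not Enough

Prefix positivity bounds each conditional probability uniformly over the past. One might hope to replace it with the requirement that every nonempty open set have positive conditional probability almost surely. For finite variables, that requirement is strict positivity. In general it is insufficient.

**Proposition 7.1.** *Consider the graph with edges $W\to R\to Z\to X\to Y$, $Z\to Y$, $W\leftrightarrow X$, $W\leftrightarrow Z$ and $Z\leftrightarrow Y$. IDENTIFY succeeds on $P_{r,x}(Y)$. Yet there are two models on compact metric spaces with the same $P$ and different $P_{r,x}(Y)$. Their mechanisms are weakly continuous in the parents, and every variable almost surely has full conditional support given its predecessors.* ■

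### 7.2. Scope of the Results

The lower bound does not rely on singular distributions. The models of Sec. 6 have positive, locally constant densities, and only finitely many digits matter. It therefore also limits any guarantee for strictly positive finite models, under the same two conditions, that is uniform in the length of the strings.

Several questions remain open. The polynomial exponents in Thm. 4.1 do not match, and Corollary 4.1 leaves a gap of one exponential. We have not determined the exact number of logarithms for queries with several c-components. The height can be found by finite search, but we do not know a polynomial-time algorithm for it.

## 8. Conclusion

For Lipschitz models on bit strings, positivity of prefixes is enough to carry out graphical identification without densities. Its worst-case price for a c-factor is one logarithm for each division in the longest feeding chain of the best elimination. Two graphs with equally nested formulas can therefore differ by arbitrarily many exponentials in the data they require.

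## Impact Statement

This work is theoretical. It cautions against reading graphical identifiability as evidence that an effect involving very high-dimensional variables can be estimated.

## A. Omitted Proofs

We use two standard facts.

**Coupling.** If the parent values passed to each Lipschitz mechanism are perturbed by at most $\delta$, the joint law moves by at most $C\delta$ in $\mathcal W$. To see this, share the latents and couple the variables optimally, one at a time.

**Separation of latents.** In a model or submodel, let $\mathbf U_{\mathbf C}$ be the latents read by a c-component $\mathbf C$, and let $\mathbf U'$ be the others. Then
$$\mathbf U_{\mathbf C}\perp\!\!\!\perp\mathbf U'\mid\mathbf A\quad\text{for every ancestral set }\mathbf A.\tag{4}$$
To see this, add the variables of $\mathbf A$ in topological order. A new variable in $\mathbf C$ is independent of $\mathbf U'$ given $\mathbf U_{\mathbf C}$ and the earlier variables, so contraction and weak union preserve (4). For a variable outside $\mathbf C$, exchange the roles. Neither rule needs positivity.

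### A.1. Identification and the Upper Bound

*Proof of Prop. 3.1.* We use induction on $s$. Marginalization preserves both claims.

At a division, let $P^{(m)}$ be $P_s$ with the conditional law of $V_s$ given its predecessors conditioned on $V_s[m]=v_s^*[m]$. By prefix positivity, $P^{(m)}$ is determined by $P_s$ and is absolutely continuous with respect to it. The other conditional laws are unchanged, so its marginal on $\mathbf H_{s+1}$ is prefix positive.

Apply (4) with $\mathbf C=\mathbf C_s$. It shows that $V_s$ is independent of $\mathbf U'$ given its predecessors, so the conditioning preserves the joint law of $\mathbf U'$ and those predecessors. All later variables lie outside $\mathbf C_s$ and read only latents in $\mathbf U'$. They are therefore generated as in $\mathcal M_{s+1}$, with $v_s^*$ perturbed by at most $1/m$.

By coupling, the marginal of $P^{(m)}$ on $\mathbf H_{s+1}$ converges weakly to $P_{s+1}$. Thus $P_s$ determines $P_{s+1}$.

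Finally, prefix positivity is equivalent to the inequalities $P(V[k]=t,E)\ge\gamma^kP(E)$ for cylinder events $E$ in the predecessors. Cylinders are both open and closed, so these inequalities pass to the limit. □

*Proof of Lemma 5.1.* Exchange the kernels one at a time. Exchanging the kernel of a rank-$i$ variable does not affect the variables of higher rank, which are generated earlier. Given those variables, it changes the law by at most $2L/r_i$. This is a move of cost at most $2Lb_i^n/r_i=2L/r_0$. □

*Proof of Lemma 5.2.* Ranks and resolutions do not increase, so projection only merges the conditioning events in Def. 5.1. It maps a move to a move of the same level and size. This proves the first claim. For the second, consider a move of level $i$.

*Case $i<j$.* The variables of rank greater than $i$ determine $\mathbf a$ and the truncated $V_s$. The two laws agree on these variables. On each conditioning event, (2) therefore multiplies both laws by the same constant and adds the same measure. The size does not increase.

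*Case $i\ge j$.* The conditioning events are unions of fibers of $\mathbf a$, and (2) preserves the mass of each fiber. It suffices to show that (2) is $7/\varphi$-Lipschitz in $\ell^1$ on each fiber.

Let $\mu,\mu'$ be the two measures on a fiber, with masses $|\mu|,|\mu'|$, and let $\delta=\|\mu-\mu'\|_1$. The claim is immediate if either is zero. Otherwise put $\rho=\max\{\mu(B),\varphi|\mu|\}$ and define $\rho'$ likewise. The first term of (2) is $|\mu|\,\mu1_B/\rho$.

We have $|\mu|/\rho\le1/\varphi$, $|\rho-\rho'|\le\delta$ and $\mu'(B)\le\rho'$. So the first terms differ by at most
$$\frac\delta\varphi+\Big|\frac{|\mu|\rho'}{\rho}-|\mu'|\Big|\le\frac{3\delta}\varphi.$$
The second terms supply the remaining mass, so they differ by at most $\delta+3\delta/\varphi$.

The size thus grows by a factor of at most $7/\varphi\le b_i$. The cost at stage $s+1$ has one factor of $b_i$ fewer, which absorbs this growth. □

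*Proof of Thm. 5.1.* Put $E_s=\Delta_s(\tau_sP_s,\tau_sP_s')$. We first show
$$E_{s+1}\le E_s+8nL/r_0.\tag{5}$$
For a marginalization this follows from Lemma 5.2. Consider a division, with the notation of (2).

*Step 1: the true law needs no default.* The variables of rank at least $j$ form an ancestral set in which $V_s$ has no child. Those that follow $V_s$ in $\prec$ lie outside $\mathbf C_s$. They are generated from the predecessors of $V_s$, from $\mathbf U'$ and from private randomness. By (4), they are independent of $V_s$ given its predecessors.

Prop. 3.1 now gives $P_s(B\mid\mathbf a)\ge\varphi$. Hence $\mathcal T_F\tau_sP_s$ does not depend on $F$.

*Step 2: a finite model.* Let $\hat P$ be the law obtained from $\mathcal M_s$ by truncating every output and padding it with zeros before its children read it. Generate the variables in a topological order of non-increasing rank, with $V_s$ last among those of rank at least $j$.

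Under $\tau_sP_s$, the kernel of a variable given the latents and the truncated history is an average over the omitted digits of its parents. If the variable has rank $i$ and keeps $k$ digits, its parents in $\mathbf H_s$ keep at least $r_ik$. This kernel is therefore within $k\cdot L/(r_ik)=L/r_i$ of the corresponding kernel of $\hat P$. On null histories, we define the two kernels to be equal. Lemma 5.1 gives
$$\Delta_s(\tau_sP_s,\hat P)\le2nL/r_0.\tag{6}$$

*Step 3: dividing the finite model.* The variables of rank below $j$ read only latents in $\mathbf U'$. By (4), in the finite model $\mathbf U'$ is independent of $V_s$ given $\mathbf a$.

Choose $F(\cdot\mid\mathbf a)$ as follows. It sets $V_s$ to the truncation of $v_s^*$, draws $\mathbf U'$ from its conditional law given $\mathbf a$, and runs the remaining finite mechanisms. Then $\mathcal T_F\hat P$ is exactly the law of the finite model with the mechanism of $V_s$ replaced by a kernel $K(\cdot\mid\mathbf a)$ supported on $B$.

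*Step 4: comparison with the intervention.* Define $\beta$ by sampling from $P_{s+1}$, truncating at the stage-$s$ resolutions, and appending $V_s\sim K(\cdot\mid\mathbf a)$. Then $\pi\beta=\tau_{s+1}P_{s+1}$.

The kernels of $\beta$ and $\mathcal T_F\hat P$ differ for two reasons. The first is truncation, which contributes $L/r_i$ as in Step 2. The second is that children of $V_s$ read $v_s^*$ in one process and a point of $B$ in the other. Such a child has rank $i<j$, so this contributes at most $r_i^nL/m_j\le L/r_i$. Lemma 5.1 gives $\Delta_s(\beta,\mathcal T_F\hat P)\le2nL/r_0$.

Together with (6) and Lemma 5.2, this yields
$$\Delta_{s+1}\big(\tau_{s+1}P_{s+1},\ \pi\mathcal T_F\tau_sP_s\big)\le4nL/r_0.$$
The same holds for the second model. By Step 1, we may use one $F$ for both true laws. Lemma 5.2 and the triangle inequality give (5).

*Conclusion.* No rank exceeds $h$, so the two initial laws form a level-$h$ move of size at most $r_h^n\mathcal W(P,P')$. Hence $E_1\le b_h^nr_h^n/m_{h+1}=1/r_0$. At the last stage, cost equals size, so $\mathrm{TV}\le\Delta_{q+1}$. Undoing the two final truncations adds at most $2/r_0$. □

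### A.2. The Lower Bound

*Proof of Lemma 6.1.* Suppose the process reaches $\mathbf D$. Label each division $s$ by the value of $\ell^+(V_s)+1$ at that step. The labels lie in $\{1,\dots,h-1\}$.

If $s$ feeds $t$, some $Z\in\mathbf C_t$ is a proper descendant of $V_s$ in $\mathcal G[\mathbf H_s]$. The pattern contains the ticket of $Z$ with set $\mathbf C_t\subseteq\mathbf H_s$ and level equal to the label of $t$. So the label of $s$ is larger than that of $t$. The elimination then has height below $h$, a contradiction.

Hence the process stops at $\mathbf H\supsetneq\mathbf D$. No marginalization is possible, so all childless vertices lie in $\mathbf D$. Following a directed path from $\mathbf H\setminus\mathbf D$, we find a parent of $\mathbf D$ in $\mathbf H\setminus\mathbf D$. That parent lies in $\mathbf X$. No division is allowed either, which is (ii). □

Call the collection of edge bits, noise bits and drawn tickets the *state*. It determines all parities. The number of states does not depend on $m_1$.

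*Proof of Lemma 6.2.* Let $\Omega$ be the event $\sum_{V\in\mathbf D}\mathbf z_V=\mathbf 0$. Given the state, the product of $S_V$ over a nonempty proper subset of $\mathbf D$ has mean zero, because some tree edge leaves that subset.

The equations $\mathbf z_V=\sum_{f\ni V}\mathbf w_f$, for $V\in\mathbf D$, have exactly one solution on $\Omega$ and none otherwise. Therefore
$$\mathbb E^{\pm}\Big[\prod_{V\in\mathbf D}S_V\ \Big|\ \text{state}\Big]=\pm\,m_1^{-|\mathbf D|}\,2^{-g(|\mathbf D|-1)}\,1_\Omega.\tag{7}$$
This holds with or without the intervention. In particular, the two models have the same conditional law outside $\Omega$.

*Observation.* Suppose no level-$h$ ticket is drawn. The active tickets then form a pattern, and we examine its gadget. No $e_{\mathbf C}$ is active, and each edge bit occurs twice, so the own terms sum to one.

The own terms also sum to the total parity of the guards and sinks. Every guard has its ticket active, so its parity is zero. The sinks thus have total parity one, and $\Omega$ fails. Hence $\mathrm{TV}(P^+,P^-)\le P(\Omega)\le C/m_{h+1}$.

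*Intervention.* With probability at least $c$, no ticket is drawn and all edge bits vanish. In each gadget, only the marked vertex then has a nonzero own term. It is either a guard, which sends nothing, or a member of $\mathbf X$, whose digits are set to zero. All sink parities vanish, so $P_{\mathbf x}(\Omega)\ge c$.

The product of the first digits of $\mathbf Y$ is 2-Lipschitz, so (7) gives the second claim. □

*Proof of Lemma 6.3.* **Lipschitz mechanisms.** Suppose two parent values first differ at position $k\ge2$; the case $k=1$ is trivial. Use the same latents and private randomness for both. The outputs can differ before position $k$ in only two ways.

- The sign $S_V$ changes. This requires $k\le m_1+g\le2m_1$, and its probability is at most $1/m_1\le2/k$.
- The decision to discard changes. This requires a drawn ticket of some level $j$ with $k\le m_{j+1}+g$. Each such ticket has probability $1/m_{j+1}\le2/k$.

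The expected distance between the outputs is therefore at most $C/k$.

**Prefix positivity.** Fix $V$ and $m$. Let $J$ be the number of blocks that begin within the first $m$ digits. A ticket of level at most $J$ is drawn with probability at least $2^{-m}$. Prescribe target values for the sender bits of $V$ in blocks $1,\dots,J$.

*Claim.* For every state $\sigma$ there is a state $\sigma'$ that gives the same sender bits at all predecessors of $V$, gives the targets at $V$, and has $P(\sigma')\ge2^{-Cm}P(\sigma)$.

The claim suffices. Given a past, apply it to the most likely state consistent with the past sender bits. The number of states is bounded, and given a state, every assignment of first digits has probability at least $4^{-n}$. The remaining digits are independent fair coins. So every $m$-digit prefix of $V$ has conditional probability at least $c\,2^{-Cm}\ge\gamma_0^m$.

To prove the claim, call a ticket *new* if its level is at most $J$ and its set has last vertex $V$. Let $\sigma'$ draw exactly the new tickets and the tickets active in $\sigma$ at predecessors of $V$. Omitting a ticket cannot lower the probability of a state. All edge and noise bits are fair. So the probability bound holds however we choose those bits.

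We choose them for each gadget and each c-component $\mathbf C$ of its graph $\mathcal G[\mathbf H]$.

First suppose that $\mathbf C$ is disjoint from $\mathbf D$ and ends before $V$. Keep its bits from $\sigma$. The ticket $e_{\mathbf C}$ and the tickets selected by the guards in $\mathbf C$ all have sets contained in $\mathbf C$, so none is new. Each is drawn in $\sigma'$ exactly when it is active in $\sigma$. Provided the received bits are unchanged, all parities in $\mathbf C$ equal their final values in $\sigma$. In particular, every guard whose ticket is drawn has parity zero.

In every other c-component, we prescribe the own terms of the vertices up to $V$ as follows. Senders before $V$ keep their bits, guards with drawn tickets get parity zero, and $V$ meets its target if it has one. Since $\mathbf C$ is connected, its edge bits realize any own terms subject to one equation on their sum. That equation can always be met:

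1. If $\mathbf C\supseteq\mathbf D$, it contains a sink, whose own term is not prescribed.
2. If $\mathbf C$ ends after $V$, the own term of its last vertex is not prescribed.
3. If $\mathbf C$ is disjoint from $\mathbf D$, ends at $V$, and $\ell^+(V)+1\le J$, then $e_{\mathbf C}$ is new. Its noise bit is free.
4. If $\mathbf C$ is disjoint from $\mathbf D$, ends at $V$, and $\ell^+(V)+1>J$, then $t_V$ is not prescribed. As a sender, $V$ writes beyond block $J$. As a guard, its selected ticket has level $\ell(V)>J$ and is not drawn.

By induction along $\prec$, no vertex up to $V$ discards its tickets, and all earlier sender bits are unchanged. So $V$ meets its targets, which proves the claim. □

### A.3. The Main Theorem and Its Consequences

*Proof of Thm. 4.1.* In (1), $m_{i+1}\le\exp(Cm_i)$ for $i\ge1$. Hence $m_{h+1}\le\exp_h(Cr_0^{\,n+1})$. Apply Thm. 5.1 to an elimination of least height, with $r_0=\lfloor c(\log_h(1/\eta))^{1/(n+1)}\rfloor$. This gives the upper bound.

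In Sec. 6, $m_{j+1}=2^{m_j}$. Taking $m_1=\lceil C'\log_h(1/\eta)\rceil$ with $C'$ large makes $C/m_{h+1}\le\eta$. Lemmas 6.2 and 6.3 give the lower bound. □

*Proof of Corollary 4.1.* For the lower bound, take $m_1=\lfloor c\,\varepsilon^{-1/n}\rfloor$ in Sec. 6, so that the two effects are more than $2\varepsilon$ apart. A successful estimator distinguishes the two models with error probability at most $1/4$ under each. This requires $N\cdot\mathrm{TV}(P^+,P^-)\ge1/2$, and so $N\ge c\,m_{h+1}$.

For the upper bound, choose $\eta=1/\exp_h(C\varepsilon^{-(n+1)})$ with $\omega_{\mathcal W}(4\eta)\le\varepsilon$. Truncate the data to $m=\lceil1/\eta\rceil$ digits. With $C2^{nm}/\eta^2$ samples, the zero-padded empirical law is within $2\eta$ of $P$ in $\mathcal W$ with probability at least $3/4$. Report the effect of any model in the class whose law is within $2\eta$ of it. □

*Proof of Corollary 4.2.* By Thm. 5.1, the c-factors of the two models are within $\delta=C(\log_h(1/\eta))^{-1/(n+1)}$ at all intervention values.

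Under $do(\mathbf x)$, let each variable of $An(\mathbf Y)_{\mathcal G\setminus\mathbf X}$ read its parents in other c-components through their first $m$ digits, padded with zeros. By coupling, this changes the law by at most $C/m$.

The components use disjoint latents. So the probability of each $m$-digit configuration is now a product of truncated c-factors. Corresponding factors differ by at most $m\delta$, and there are at most $2^{nm}$ configurations. The two effects are thus within $C/m+nm2^{nm}\delta$. Take $m=\lfloor\log(1/\delta)/(2n)\rfloor$. Identification follows by letting $\eta\to0$. □

*Proof of Prop. 7.1.* Here $\mathbf D=\{Z,Y\}$, and removing $R,W,X$ in that order is an elimination.

*Latents.* Put $p_i=4^{-i}$. The edge $W\leftrightarrow X$ carries a fair bit $b$. For $i\ge1$ and $t\in\{0,1\}$, the edge $W\leftrightarrow Z$ carries a uniform $u_{i,t}\in\{1,\dots,4^i\}$, and $Z\leftrightarrow Y$ carries $f_{i,t}\sim\mathrm{Ber}(p_i)$. All are independent. We restrict $f$ to the probability-one set of sequences with finitely many ones.

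*Mechanisms.* The variables $W$ and $R$ lie in $\prod_i\{1,\dots,4^i\}$. The variable $Z$ lies in the one-point compactification of the set of pairs $(i,t)$.

- $W_i=u_{i,1-b}$ with probability $1/2$, and is otherwise a fresh uniform value.
- $R_i=W_i$ with probability $1/2$, and is otherwise a fresh uniform value.
- $Z$ is the lexicographically first pair with $R_i=u_{i,t}$ or $f_{i,t}=1$. It is $\infty$ if there is none.
- $X\sim\mathrm{Ber}(2^{-i})$ if $Z=(i,b)$, and $X=0$ otherwise.
- $Y$ is a sign with mean $\pm X\psi/2$, where the two models take opposite signs. Here $\psi=p_i-1$ if $Z=(i,t)$ and $f_{i,t}=1$, and $\psi=1$ otherwise.

The mechanisms are continuous. For $R$ and $Z$, each prefix of $R$ and each event $\{Z=(i,t)\}$ depends on finitely many parent coordinates. For $X$ and $Y$, continuity at $Z=\infty$ follows from $2^{-i}\to0$ and the finite support of $f$.

*Equal laws and different effects.* Suppose that $(u_{i,t},f_{i,t})$ has its prior law given $R$ and the other latents. The contribution of $Z=(i,t)$ to the mean of $\psi$ is then proportional to
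$$(1-p_i)p_i+p_i(p_i-1)=0.$$
Observationally, this applies conditionally on $(W,R)$ and $b=t$. Since $X=1$ requires $Z=(i,b)$, the variable $Y$ is an independent fair sign in both models. So the observational laws agree.

Under $do(r,X=1)$, the cancellation applies to every pair. The mean of $Y$ is then $\pm\frac12P_r(Z=\infty)=\pm\frac12\prod_i(1-p_i)^4\ne0$.

*Supports.* Full conditional support is immediate for $W$, $R$ and $Y$. Given $(W,R)$, the bit $b$ is fair. Given $(W,R,b)$, the $u_{i,t}$ are independent with full support. So every event $\{Z=(i,t),\,b=t\}$ has positive probability given $(W,R)$, and $Z$ has full conditional support.

Observationally, $Z\ne\infty$ almost surely, because the events $R_i=u_{i,1-b}$ are independent and have probability at least $1/4$. Hence $0<P(X=1\mid W,R,Z)\le1/2$ almost surely. □
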